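# A Polynomial-Time Algorithm for Inferring D0L Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindenmayer systems (L-systems) model development by rewriting all symbols of a string at once, and inductive inference asks for a model that explains an observed sequence of strings. For deterministic context-free systems (D0L-systems), the known polynomial-time algorithms need a fixed alphabet or an invertible matrix of letter counts, and finding a compatible system is NP-hard in general. We show that the developmental sequence can nevertheless always be inferred efficiently. Given the first $2m$ words generated by an unknown D0L-system over $m$ letters, a deterministic algorithm constructs a D0L-system and a letter-to-letter coding that together generate the entire infinite sequence. The running time is polynomial in $m$ and the total length of the words. No parameter is fixed, no matrix has to be invertible, and erasing productions are allowed. The coding cannot be omitted unless P = NP.

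## 1 Introduction

L-systems describe a growing organism as a string whose symbols are all replaced in each time step [1]. They are widely used to model plants [2]. Since building a model by hand takes considerable expertise, it is natural to ask whether a program can observe the first stages of development and produce a model that is correct for all later stages.

Doucet [3] inferred D0L-systems by inverting a matrix of letter counts. McQuillan, Bernard and Prusinkiewicz [4] showed that a compatible D0L-system can be found in polynomial time if the alphabet is fixed or if this matrix is invertible, and they studied context-sensitive versions of both methods. For singular matrices their method searches through the solutions of a diophantine system, and they asked about the complexity of the general case. Duffy et al. [5] proved it NP-complete. Other approaches use genetic algorithms [6] or reductions to independent set and satisfiability [7].

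This hardness concerns finding productions over the observed alphabet. It leaves open whether the development can be predicted. Here we allow the inferred system to distinguish internal states of a symbol, which a letter-to-letter coding then hides. With this change, both restrictions of [4] can be removed. From the first $2m$ words of any D0L sequence over $m$ letters, a system with a coding that generates the whole sequence is computed in polynomial time (Theorem 1).

In particular, $2m$ words determine the sequence. This is the bound conjectured by Salomaa [8], and it is optimal for $m=2$ [9]. Such a bound does not by itself give an efficient predictor, because a compatible system would first have to be found.

The method replaces letter counts by subgroups of a free group. Section 3 computes the smallest subgroup of least rank that contains given words. Its existence is due to Jaikin-Zapirain [10], and we find it using noncommutative rank [11]. Section 4 recovers the action of the unknown morphism on this subgroup, which is a special case of Whitehead's problem [12]. That section builds on minimization by network flows [13], its version for subgroups [14], and uncrossing arguments for cuts [15,16]; see also [17]. Section 5 converts the recovered action into productions.

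## 2 Preliminaries

A *D0L-system* over an alphabet $V$ consists of an axiom $w_0\in V^*$ and a morphism $h:V^*\to V^*$, which may erase letters. Its *sequence* is given by $w_n=h^n(w_0)$. A *CD0L-system* is a D0L-system together with a letter-to-letter morphism, called the *coding*, which is applied to every word of the sequence.

The free group on a finite set $X$ is $F(X)$, and $X^\pm=X\cup X^{-1}$. We regard $h$ as an endomorphism of $F(V)$. We use Stallings graphs [18] and the following standard facts [19].

- A surjection between free groups of the same finite rank is an isomorphism.
- If $A$ is a free factor of $B$ and $L\le B$, then $L\cap A$ is a free factor of $L$.
- The lower central series of a free group has torsion-free quotients and trivial intersection.

A *diagram* $\Theta$ over $F=F(X)$ is a finite directed multigraph, with nonempty vertex set $P$, in which each edge $e:p\to q$ is labelled by a reduced word $\xi_e\in F$. Reversing an edge inverts its label. An *$X$-graph* is a diagram whose labels are letters of $X$. Every diagram gives an $X$-graph $\Gamma(\Theta)$ by subdividing its edges and contracting those labelled $1$.

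An $x$-edge has a half-edge of *type* $x$ at its origin and one of type $x^{-1}$ at its terminus. An $X$-graph is *folded* if no vertex has two half-edges of the same type. The *rose* has one vertex and one loop for each letter.

Let $Z(\Theta)$ be the right $F$-set generated by $P$ subject to the relations $p\cdot\xi_e=q$. For a folded graph $\Gamma$, the Schreier graph of $Z(\Gamma)$ is $\Gamma$ with trees attached. The *excess* of a finite graph is its number of edges minus its number of vertices. The excess of an $F$-set is the sum, over its orbits, of the rank of a stabilizer minus one. Both are denoted by $\operatorname{ex}$, and $\operatorname{ex}\Gamma=\operatorname{ex}Z(\Gamma)$ for folded $\Gamma$. A diagram is *rigid* if every quotient of $Z(\Theta)$ with more than one element has excess greater than $|X|-1$.

For a finite tuple $u$ in $F$, let $\operatorname{rk}(u)$ be the least rank of a subgroup containing $u$. A subgroup attaining this rank is *critical* for $u$. We use two results of Jaikin-Zapirain [10, Corollaries 1.2 and 1.5].

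- **(J1)** If a finitely generated $L\le F$ lies in no subgroup of smaller rank, then $\operatorname{rank}(L\cap B)\le\operatorname{rank}B$ for all finitely generated $B\le F$.
- **(J2)** Two subgroups that are critical for $u$ generate a subgroup that is critical for $u$.

In Sections 3 and 4, vector spaces are over $\Bbbk=\mathbb F_2$. Let $\mathcal B$ be the span of matrices $B_i$ with $n$ columns. The *deficiency* of a subspace $U\le\Bbbk^n$ is $\dim U-\dim\mathcal BU$. The following results apply to rectangular matrices by padding with zeros.

- **(N1)** The rank of $\sum z_iB_i$ over the free skew field on the variables $z_i$ is $n$ minus the maximum deficiency [20].
- **(N2)** This skew field embeds in the Malcev–Neumann skew field $\Bbbk((G))$, where $G$ is the free group on the $z_i$ [21].
- **(N3)** A subspace of maximum deficiency can be computed in deterministic polynomial time [11, Corollary 1.7].

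## 3 Replacing Letter Counts by Subgroups

We minimize excess by relaxing the problem to linear algebra, in the language of sheaves on graphs [22].

A *sheaf* $M$ consists of finite-dimensional spaces $M_0$ and $M_x$ for $x\in X$, with linear maps $R_x,R_{x^{-1}}:M_0\to M_x$. Its excess is $\sum_x\dim M_x-\dim M_0$. It is *folded* if all these maps are onto. Subsheaves, quotients and tensor products are taken componentwise.

An $X$-graph $\Gamma$ gives a sheaf whose spaces are the functions on vertices and the functions on $x$-edges. The map $R_s$ evaluates a function at the vertices carrying the half-edges of type $s$. A *$\Gamma$-sheaf* is a subsheaf of this sheaf that contains the sheaf $\mathbf 1$ of constant functions. It is *optimal* if its excess is least among all $\Gamma$-sheaves.

**Lemma 1.** *If every quotient of $M$ has excess at most $0$ and $N$ is folded, then every quotient of $M\otimes N$ has excess at most $0$.*

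*Proof.* Let $\delta(M)$ be the matrix with one block row $z_xR_x+z_{x^{-1}}R_{x^{-1}}$ for each $x$, in $2|X|$ independent variables. By (N1), the hypothesis on $M$ says exactly that $\delta(M)$ has full row rank. By (N2), this is equivalent to having a right inverse over $\Bbbk((G))$.

Both maps $N_0\to N_x$ are onto, so $R_{x^{-1}}=R_xg_x$ for some $g_x\in GL(N_0)$. Hence $N$ is a quotient of the sheaf $N'$ whose spaces all equal $N_0$ and whose maps are $1$ and $g_x$.

Define a representation $\pi$ of $G$ by $\pi(z_x)=1$ and $\pi(z_{x^{-1}})=g_x$. The map $\sum a_gg\mapsto\sum a_g\pi(g)g$ is a ring homomorphism from $\Bbbk((G))$ to square matrices over $\Bbbk((G))$. It sends $\delta(M)$ to $\delta(M\otimes N')$, which therefore has a right inverse. The conclusion holds for $M\otimes N'$, and so for its quotient $M\otimes N$. □

**Proposition 1.** *Let $\Theta$ be a diagram and $\Gamma=\Gamma(\Theta)$. There are finitely many quotients of $Z(\Theta)$ of least excess, and one of them, $Z^*(\Theta)$, maps onto all the others. It equals $Z(\Gamma^*)$ for a folded quotient $\Gamma^*$ of $\Gamma$ that can be computed in polynomial time.*

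*Proof.* We have $\operatorname{ex}(N+N')+\operatorname{ex}(N\cap N')=\operatorname{ex}N+\operatorname{ex}N'$, so there is a largest optimal $\Gamma$-sheaf. Modulo constants, it is generated by the largest subspace $U\le\Bbbk^n$ of maximum deficiency for the span $\mathcal B$ of the maps $R_s$, taken into the direct sum of the edge spaces.

To find $U$, apply (N3) to $\mathcal B\otimes\operatorname{Hom}(\Bbbk^{n+2},\Bbbk^{n+1})$. A subspace of maximum deficiency for this space has the form $U\otimes\Bbbk^{n+2}$, where $U$ maximizes
$$(n+1)(\dim U-\dim\mathcal BU)+\dim U.$$
This is the required $U$.

Next we *fold* the sheaf $N$ just found. While some $R_s:N_0\to N_x$ is not onto, replace $N_x$ by $R_sN_0$, and replace $N_0$ by the preimage of this space under $R_{s^{-1}}$. The dimension of $N_0$ drops by no more than that of $N_x$, so optimality is preserved. Every folded subsheaf of $N$ is retained. The procedure therefore ends with the largest folded optimal $\Gamma$-sheaf, which we again call $N$.

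Let $N^2$ be spanned componentwise by pointwise products of two functions of $N$. It is a folded $\Gamma$-sheaf containing $N$, and $N^2/N$ is a quotient of $(N/\mathbf 1)\otimes N$. By optimality, every quotient of $N/\mathbf 1$ has excess at most $0$. Lemma 1 gives $\operatorname{ex}N^2\le\operatorname{ex}N$, so $N^2=N$.

Each space of $N$ is thus an algebra, and consists of the functions constant on the classes of a partition. Hence $N$ is the sheaf of a folded quotient $\Gamma^*$ of $\Gamma$. Every folded quotient gives a folded $\Gamma$-sheaf of the same excess, so $\Gamma^*$ is the finest folded quotient of least excess.

Finally, let $Z'$ be any quotient of $Z(\Theta)$. The image $\Gamma'$ of $\Gamma$ in its Schreier graph is folded. We have $\operatorname{ex}\Gamma'\le\operatorname{ex}Z'$, with equality only if $Z'=Z(\Gamma')$. □

Apply this to one vertex with loops labelled by a tuple $u$. There are finitely many critical subgroups for $u$, and there is a smallest one, denoted by $K(u)$. Its graph is a quotient of the bouquet of cycles spelling $u$. When $u$ is written in a basis of $K(u)$, the one-vertex diagram is rigid.

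## 4 Inferring an Isomorphism

Let $\xi$ and $\eta$ be labellings of the same graph over $F(X)$ and $F(Y)$. A *match* is an isomorphism $\varphi:F(X)\to F(Y)$ together with elements $\gamma_p\in F(Y)$ such that
$$\varphi(\xi_e)\gamma_q=\gamma_p\eta_e\quad\text{for every edge }e:p\to q.$$
We identify $(\varphi,\gamma)$ with $(z\varphi z^{-1},z\gamma)$, so a match can be normalized by $\gamma_p=1$ at any chosen vertex. Matches preserve $Z(\Theta)$ and rigidity. This section solves the following intermediate problem.

> **Rigid matching problem**: Given two rigid labellings of a graph for which a match exists, find a match.

### 4.1 Cuts

Give the edges of $\Theta$ positive integer weights $\kappa_e$, equal to $1$ unless stated otherwise. Let $\ell_x=\ell_{x^{-1}}$ be the weighted number of occurrences of $x^{\pm1}$ in the labels. The *length* of $\Theta$ is $\sum_{x\in X}\ell_x$, and its *size* is $n=|P|+\sum_e\kappa_e(|\xi_e|+1)$.

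Let $T$ be the Cayley tree of $F$. A *branch* at $g$ is a component of $T-g$. The *lift* of $\Theta$ has vertex set $P\times F$ and an edge $(e,g)$ from $(p,g)$ to $(q,g\xi_e)$ for each $e:p\to q$. The *trace* of this edge is the path in $T$ from $g$ to $g\xi_e$. The group $F$ acts on the lift from the left.

We view a set $A\subseteq P\times F$ as a two-colouring. A nonempty finite subtree $S$ *carries* $A$ if the colour is constant on $P\times D$ for every component $D$ of $T-S$. A set carried by some subtree is a *cut*, and it also colours the ends of $T$. Its weight $c(A)$ is the total weight of the edges it cuts, namely those with exactly one endpoint in $A$. A cut is *proper* if it and its complement are infinite.

Equivalently, $A$ is a cut if, for all $p,q\in P$ and $z\in F$, the vertices $(p,g)$ and $(q,gz)$ have the same colour for all but finitely many $g$. A match induces the isomorphism of lifts $(p,g)\mapsto(p,\varphi(g)\gamma_p)$, which therefore preserves cuts and their weights. Counting edges gives
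$$c(A\cap B)+c(A\cup B)\le c(A)+c(B),\tag{1}$$
$$c(A\setminus B)+c(B\setminus A)\le c(A)+c(B).\tag{2}$$
Inequality (2) is strict if an edge joins $A\cap B$ to the complement of $A\cup B$.

A cut carried by $\{1\}$ is *local*. It is described by a function $\chi:P\cup X^\pm\to\{0,1\}$ that colours the vertices over $1$ and the branches at $1$. An edge $e:p\to q$ labelled $s_1\cdots s_j$ contributes $\kappa_e$ to its weight for each of the pairs
$$(p,s_1),\ (s_1^{-1},s_2),\ \ldots,\ (s_j^{-1},q)$$
on which $\chi$ takes two values. For $j=0$ the only pair is $(p,q)$.

Suppose that $\chi(x)=1$ and $\chi(x^{-1})=0$. Let $\psi$ fix $x$ and send every other $z\in X$ to $x^{\chi(z)}zx^{-\chi(z^{-1})}$. The *Whitehead move* replaces $\xi_e$ by $x^{-\chi(p)}\psi(\xi_e)x^{\chi(q)}$. The new labelling matches the old one. Its value of $\ell_x$ is at most the weight of the cut, and the other values $\ell_z$ do not increase.

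A diagram is *minimal* if every local cut with $\chi(x)\ne\chi(x^{-1})$ has weight at least $\ell_x$. Repeated maximum flow computations and Whitehead moves make any diagram minimal in polynomial time, as in [13].

**Lemma 2.** *Let $\Theta$ be minimal and let $A$ be a cut.*

*(a) If $A$ separates the ends $gx^{+\infty}$ and $gx^{-\infty}$, then $c(A)\ge\ell_x$.*

*(b) For every nonempty finite subtree $S$, each component of $T-S$ can be recoloured with the colour of one of its ends so that the weight does not increase.*

*(c) If $X\neq\emptyset$, some proper cut of least weight is local.*

*(d) No labelling that matches $\Theta$ has smaller length.*

*Proof.* Let $D$ be a branch entered through an $x$-edge, and put $B=P\times(F\setminus D)$, so that $c(B)=\ell_x$. The line of $x$-edges through this edge has an end $\alpha$ outside $D$ and an end $\beta$ in $D$. Let $A_D$ be $A$ with $P\times D$ given the colour of $\beta$.

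After complementing, assume $\beta\notin A$. Then $A_D=A\cap B$, and $A\cup B$ separates $\alpha$ from $\beta$. By (1), $c(A_D)\le c(A)$ as soon as (a) is known for $A\cup B$.

(a) Use induction on the size of a subtree $S$ carrying $A$. It meets the line between the two given ends. If $S$ is one vertex, apply minimality. Otherwise choose a leaf of $S$, off the line if possible, and let $D$ be the branch at its neighbour in $S$ that contains it. The leaf alone carries $A\cup B$, so $c(A_D)\le c(A)$. The cut $A_D$ is carried by a smaller tree. It still separates the given ends, since either $D$ misses the line or $\beta$ is the end of the line in $D$.

(b) Replace $A$ by $A_D$ for each component $D$ in turn.

(c) Take a proper cut $A$ of least weight with a smallest possible carrying tree, and suppose that this tree has more than one vertex. Choose a leaf and $D$ as above, with $\beta\notin A$. Then $A\cap B$ is not proper, so it is finite and $\alpha\notin A$. Thus $B\setminus A$ separates $\alpha$ from $\beta$. By (a) and (2), $c(A\setminus B)\le c(A)$. But $A\setminus B$ is proper and is carried by the leaf, a contradiction. Translating the single carrying vertex to $1$ gives a local cut.

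(d) The abelianization of $\varphi$ is invertible. Hence there is a bijection $\sigma:X\to Y$ such that $\sigma(x)$ has nonzero exponent sum in $\varphi(x)$. The axis of $\varphi(x)$ then contains a $\sigma(x)$-edge. The cut at this edge pulls back to a cut of weight $\ell_{\sigma(x)}$ that separates $x^{+\infty}$ from $x^{-\infty}$. Apply (a) and sum over $x$. □

### 4.2 Cuts in Rigid Diagrams

In this subsection $\Theta$ is rigid and minimal, $|X|\ge2$, and $\Gamma=\Gamma(\Theta)$. Every letter occurs in $\Gamma$, since otherwise its one-vertex folded quotient would contradict rigidity.

**Lemma 3.** *Every $\Gamma$-sheaf other than $\mathbf 1$ has excess greater than $|X|-1$.*

*Proof.* By the proof of Proposition 1, $\mathbf 1$ is the largest folded optimal sheaf. Suppose there is another optimal sheaf. Folding it ends at $\mathbf 1$. Just before the last step, all maps but one, say $R_s$, take values in the constants. Equality of excesses shows that there is then still a nonconstant vertex function $f$.

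Adding a constant, assume $R_{s^{-1}}f=0$. The function $R_sf$ is not constant, since otherwise adjoining $f$ to $\mathbf 1$ would lower the excess.

Colour vertices by $f$, give the branch $s$ colour $1$, and give each other branch $s'$ the constant colour $R_{s'}f$. The only half-edges whose type and vertex have different colours are those of type $s$ at vertices where $f=0$. This local cut separates $s$ from $s^{-1}$ and has weight less than $\ell_s$, contrary to minimality. □

Given a cut $A$, call $g\in F$ *plain* if all vertices over $g$, and both endpoints of all edges whose traces contain $g$, have one colour. Let $S(A)$ be the finite set of vertices of $T$ that are not plain. Adjacent plain vertices have the same colour. Recolouring a branch at a plain vertex with the colour of that vertex removes the cut edges in the branch and creates none.

**Lemma 4.** *We have $|S(A)|\le2n^2c(A)$, and every component of $S(A)$ contains the trace of a cut edge. In particular, a cut of weight $0$ is empty or everything. A finite cut has at most $4n^3c(A)$ elements.*

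*Proof.* Mark the $b\le nc(A)$ vertices of $T$ that lie on traces of cut edges. At an unmarked $g$, the colouring defines a function $a_g$ on the vertices of $\Gamma$, where a subdivision vertex takes the colour of its uncut edge. Work modulo constants. Then $a_g\ne0$ exactly when $g\in S(A)$.

Assign the vector $R_sa_g$ to the tree edge from $g$ to $gs$. The two assignments agree if both endpoints are unmarked. Call an edge *live* if it is assigned a nonzero vector. The live edges form a forest on $S(A)$. By Lemma 3, applied to the sheaf generated by $\mathbf 1$ and $a_g$, each unmarked vertex has degree at least two in this forest. Every component therefore contains a marked vertex, and with it the trace of a cut edge.

Consider a path $g_1,\ldots,g_k$ of unmarked vertices of degree two, with incident live edges $f_0,\ldots,f_k$ in order. We claim that the $a_{g_i}$ are linearly independent. Otherwise, let $j\ge2$ be least such that $a_{g_j}$ is a combination of the earlier vectors. Apply $R_s$ to this relation, where $g_js=g_{j-1}$. The edge $f_{j-1}$ leaves $g_{j-1}$ in direction $s^{-1}$, so the result expresses the vector of $f_{j-1}$ through those of $f_0,\ldots,f_{j-2}$.

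The sheaf generated by $a_{g_1},\ldots,a_{g_{j-1}}$ thus has vertex dimension $j-1$ and total edge dimension at most $j-1$, modulo constants. This contradicts Lemma 3. Hence $k\le n-1$.

The forest has at most $b$ unmarked vertices of degree at least three. Its unmarked vertices of degree two form at most $2b$ paths. Therefore $|S(A)|\le2bn\le 2n^2c(A)$.

If $A$ is finite, let $U$ be the set of plain vertices with the colour of $A$. At least $2|U|$ tree edges meet $U$, and they form a forest on $U\cup S(A)$. So $|U|\le|S(A)|$ and $|A|\le2n|S(A)|$. □

**Lemma 5.** *Let $C$ and $C'$ be disjoint, nonempty, finite sets of vertices of the lift. Among the least-weight cuts that contain $C$ and avoid $C'$, there is a smallest one under inclusion. It can be computed, with a carrying subtree, in time polynomial in $n$ and the written length of $C$ and $C'$.*

*Proof.* Let $S_0$ be the subtree spanned by the projections of $C$ and $C'$, and let $A$ be any of the least-weight cuts. Then $c(A)\le c(C)\le 2n|C|$.

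The set $S_A=S_0\cup S(A)$ is connected. Otherwise some branch at a plain vertex avoids $S_0$ and contains a component of $S(A)$, and recolouring it lowers the weight. Thus $S_A$ carries $A$ and has polynomial size. There are consequently finitely many least-weight cuts. By (1), their intersection is one of them. From now on, let $A$ denote this intersection.

For a subtree $S\supseteq S_0$, let $A_S$ be the smallest solution of the same problem restricted to cuts carried by $S$. It is found by one maximum flow computation, after contracting each $P\times D$ for $D$ a component of $T-S$. If $A'$ is obtained from $A$ by Lemma 2(b), then $A\subseteq A_S\subseteq A'$, and all three have the same weight. In particular, $A_S$ and $A$ agree on $P\times S$.

Start with $S=S_0$, and repeatedly add to $S$ the traces of all edges cut by $A_S$. These traces meet $S$. Stop when nothing is added.

Suppose $A_S\ne A$. By Lemma 4 the two cuts do not cut the same edges, so some edge is cut by $A_S$ and not by $A$. It has an endpoint in $A_S\setminus A$, over a component $D$ of $T-S$. Then $P\times D\subseteq A'$, so an end of $D$ belongs to $A$, and $A$ is not constant on $P\times D$. Therefore $S_A$ contains the vertex of $D$ adjacent to $S$, and this vertex is added in the current round.

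Hence $A_S=A$ after at most $|S_A|$ rounds, and the procedure cannot stop earlier. It stops once the traces of the edges cut by $A$ have been added. Each round adds at most $nc(A)$ vertices. □

### 4.3 Finding the Match

**Proposition 2.** *Two rigid labellings of a graph have at most one match. If it exists, it can be computed in polynomial time, with its words given by straight-line programs.*

*Proof.* Assume that a match exists. The following operations preserve $Z(\Theta)$ and put the old and new matches in bijection by explicit formulas.

- Apply a Whitehead move to either labelling.
- Subdivide an edge according to its $X$-label, placing its whole $Y$-label on the first piece.
- Contract an edge with $X$-label $1$, after multiplying the $Y$-labels at one endpoint so that its $Y$-label is also $1$. A loop of this kind is deleted.
- Fold edges $e:p\to q$ and $e':p\to q'$ with the same $X$-label. That is, replace $e'$ by an edge $q\to q'$ with labels $1$ and $\eta_e^{-1}\eta_{e'}$, and contract it.
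- Split a vertex into two vertices joined by an edge with both labels $1$.

We minimize the $Y$-labelling after each operation. By Lemma 2(d), its length is then at most that of the $X$-labelling.

*Normalization.* Make the $X$-labelling a folded $X$-graph. For $Q\subseteq X^\pm$, call a vertex *$Q$-mixed* if it has half-edges with types both in $Q$ and outside $Q$. Let $\mu(Q)$ be the number of such vertices. Splitting them according to $Q$ produces a local cut of weight $\mu(Q)$.

If $s\in Q$, $s^{-1}\notin Q$ and $\mu(Q)<\ell_s$, this splitting and a Whitehead move shorten the $X$-labelling. Such a $Q$ can be found by a minimum vertex cut in the incidence graph of types and vertices. Repeating, we reach a folded graph with
$$\mu(Q)\ge\ell_s\quad\text{whenever }s\in Q\text{ and }s^{-1}\notin Q.\tag{3}$$
A local cut with branch set $Q$ has weight at least $\mu(Q)$, also after vertices are split. The $X$-labelling is therefore minimal and remains so under splitting.

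If the graph is the rose, its $Y$-labels give the unique match. Rigidity forces this case when $|X|\le1$.

Otherwise, there are no vertices of degree one, by (3) with $Q=\{s\}$, and no isolated vertices, by Lemma 4. Each component of the lift thus projects isomorphically onto a subtree of $T$ without leaves. Let $k$ be the minimum of $\mu(Q)$ over nonempty $Q\subsetneq X^\pm$. Lemma 4 gives $k\ge1$.

For $k\ge2$, we find two vertices $(p,g)$ and $(q,g)$ with $p\ne q$, together with their images $(p,y)$ and $(q,y')$ under every normalized match. We can then add an edge $p\to q$ with labels $1$ and $y^{-1}y'$, and contract it. This *gluing* preserves the set of matches. It also preserves rigidity, because it replaces $Z(\Theta)$ by a quotient.

*Case $k\ge3$.* By Lemma 2(c), maximum flows between pairs of branches find a local proper cut $W$ whose weight $\theta\le n$ is least among all proper cuts. Choose a vertex $o$ that is mixed for its branch set. The component of $(o,1)$ has infinitely many vertices on each side of $W$. Breadth-first search in two suitable branches finds in this component a set $C\subseteq W$ and a set $C'$ disjoint from $W$, each with $4n^4+1$ elements.

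Let $A$ be the cut given by Lemma 5. It has weight at most $\theta$, so it is proper by Lemma 4, and $c(A)=\theta$. Normalize matches by $\gamma_o=1$. The images of $C$ and $C'$ are found by following the same paths from $(o,1)$ in the $Y$-lift. Lemma 5, applied there, computes the image of $A$.

We next find the image of each individual cut edge. Suppose $A$ cuts distinct edges $(e,g)$ and $(e,g')$ in the same direction. Then $g^{-1}A$ and $g'^{-1}A$ both cut $(e,1)$ in that direction. By the strict form of (2), one of their two differences has weight less than $\theta$, and is therefore finite.

They cannot both be finite. Otherwise the colouring of the ends would be invariant under some $z\ne1$. This colouring is locally constant, and each colour contains infinitely many ends. But the powers of $z$ move all ends except one towards a single end.

So the lifts of $e$ cut in a given direction are totally ordered by inclusion of the sets $g^{-1}A$ up to finite sets. The order can be computed from the carrying trees in both lifts, and every match preserves it. This determines the images of all cut edges. It also determines the image of any vertex in a component containing a cut edge, by following the connecting path.

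Prune a tree carrying $A$ to a minimal subtree $S$ such that the ends in each component of $T-S$ have one colour. If $S=\{g\}$, partition the branches at $g$ by colour into $Q$ and $Q'$. At least $k$ vertices have half-edges in both classes.

Otherwise, let $g$ be a leaf of $S$, and let $s$ point from $g$ into $S$. Partition the remaining branches by colour into $Q$ and $Q'$, named so that $s^{-1}\in Q'$. Both classes are nonempty by the minimality of $S$. Let $a$ count the vertices with half-edges in both classes. Let $b$ count those with a half-edge in $Q$, one of type $s$, and none in $Q'$. By (3),
$$a+b=\mu(Q)\ge3,\qquad \ell_s\le\mu(Q\cup\{s\})\le a+\ell_s-b.$$
Hence $a\ge2$.

In either situation, there are distinct $p$ and $q$ that each have half-edges in both $Q$ and $Q'$. The components of $(p,g)$ and $(q,g)$ have ends of both colours, so each contains a cut edge. The images of these two vertices are known, and we glue.

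*Case $k=2$.* Split the two mixed vertices of a minimizing set $Q$, creating edges $e_1$ and $e_2$. There is a local cut $W$ that cuts exactly $(e_1,1)$ and $(e_2,1)$.

No cut has exactly one cut edge. Such a cut would be proper, and Lemma 2(c) would give $k\le1$.

Nor can a cut $A$ cut exactly two lifts $(e,g)$ and $(e,zg)$ of one edge. The symmetric difference of $A,zA,\ldots,z^{j-1}A$ would cut exactly $(e,g)$ and $(e,z^jg)$. For large $j$, Lemma 4 gives a plain vertex between their traces. Recolouring a branch there would leave a single cut edge.

Temporarily give $e_1$ and $e_2$ weight $1$, and all other edges weight $3$. A cut of weight at most $2$ that cuts $(e_1,1)$ must cut exactly one further edge, a lift of $e_2$. Its symmetric difference with $W$ cannot cut two lifts of $e_2$, so it cuts no edge. Thus the cut is $W$ or its complement.

Minimize the $Y$-labelling for these weights, normalize matches at the origin of $e_1$, and apply Lemma 5 to the endpoints of $(e_1,1)$ in the $Y$-lift. This computes the image of $W$. Its second cut edge is the image of $(e_2,1)$. Restore unit weights, glue the origins of $e_1$ and $e_2$, and contract these two edges.

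*Case $k=1$.* Split the one mixed vertex of a minimizing $Q$ into $p'$ and $p''$, joined by $e_0$. Put $\Theta^-=\Theta-e_0$. Its $X$-labelling maps onto the folded graph $\Delta$ with two vertices, $Q$ and its complement, in which the $x$-edge runs from the class of $x$ to the class of $x^{-1}$.

We claim that $Z^*(\Theta^-)=Z(\Delta)$. Take a $\Theta^-$-sheaf of excess at most $\operatorname{ex}\Delta=|X|-2$. Imposing $f(p')=f(p'')$ on its vertex functions gives a sheaf for the unsplit graph of excess at most $|X|-1$. By Lemma 3, this sheaf is $\mathbf 1$. The original sheaf therefore has only constant edge functions and has vertex dimension two. Hence the sheaf of $\Delta$ is the largest optimal sheaf, which proves the claim.

Consider the groupoid $\mathcal G$ with objects $P$ and arrows $(p,g,q)$ for all $g\in F(X)$. A match is the same as an isomorphism to the corresponding $Y$-groupoid that fixes the objects and sends each $(p,\xi_e,q)$ to $(p,\eta_e,q)$. Let $\mathcal G^*$ consist of the arrows with $p\cdot g=q$ in $Z^*(\Theta^-)$. Every match takes $\mathcal G^*$ onto its $Y$-counterpart, whose graph is computed by Proposition 1.

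Contract spanning forests in this graph and in $\Delta$. For each component of $\Delta$, this rewrites the part of $\Theta^-$ over it in bases of the two vertex groups, without lengthening labels. The resulting one or two instances have matches. They are rigid because $Z^*$ is the finest quotient of least excess. Solve them recursively. Each letter of $X$, viewed as a loop at $p'$, is an arrow of $\mathcal G^*$ composed with at most two copies of $e_0^{\pm1}$. The recursive solutions and the label of $e_0$ therefore determine the original match.

*Running time and uniqueness.* The case $k=1$ lowers the sum of $|X|-1$ over all current instances by one, and its new instances have rank at least one. It occurs fewer than $|X|$ times in total. Between these occurrences, each gluing followed by normalization lexicographically lowers the pair (number of edges, number of vertices). Both numbers are bounded by the initial $X$-length.

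There are thus polynomially many steps, all on instances of polynomial size. Undoing a step adds polynomially many rules to the straight-line programs. Each reduction is valid for every match, and the rose has only one match, so the match is unique. □

**Corollary 1.** *Let $u$ and $v$ be tuples in $F(V)$ with $\operatorname{rk}(u)=\operatorname{rk}(v)$. Suppose a homomorphism $h:K(u)\to F(V)$ sends $u$ to $v$ entry by entry. Then $h$ is unique and is an isomorphism onto $K(v)$. Straight-line programs for its values on a basis can be computed from $u$ and $v$ in polynomial time.*

*Proof.* The group $h(K(u))$ contains $v$ and has rank at most $\operatorname{rk}(v)$. It is therefore critical for $v$, and $h$ is injective. The preimage of $K(v)$ is critical for $u$, so it is all of $K(u)$. Write $u$ and $v$ in bases of $K(u)$ and $K(v)$, and apply Proposition 2 to the one-vertex diagram. □

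## 5 Inferring D0L Sequences

We now return to L-systems.

> **D0L sequence inference problem**: Given an alphabet $V$ of $m\ge1$ letters and the words $w_0,\ldots,w_{2m-1}$ of an unknown D0L-system over $V$, find a CD0L-system whose sequence is $(w_n)_{n\ge0}$.

Corollary 1 recovers $h$ on a subgroup, but later words need not belong to that subgroup. We first enlarge it to one that $h$ preserves.

### 5.1 Finding an Invariant Subgroup

Call $K\le L$ *dense* in $L$ if every homomorphism $L\to\mathbb Q$ that vanishes on $K$ is zero. Equivalently, $K$ spans $H_1(L;\mathbb Q)$.

**Proposition 3.** *Let $r=\operatorname{rk}(w_m,\ldots,w_{2m-1})$, and suppose $r\ge1$. Put $t=m-r$ and*
$$u=(w_t,\ldots,w_{t+2r-2}),\qquad v=(w_{t+1},\ldots,w_{t+2r-1}).$$
*Then $\operatorname{rk}(u)=\operatorname{rk}(v)=r$, and $K(u)$ is dense in a subgroup $L$ with $h(L)\le L$.*

All these words are in the input, since $t+2r-1=m+r-1\le2m-1$.

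*Proof.* For fixed $i$, the numbers $\operatorname{rk}(w_i,\ldots,w_j)$ are nondecreasing in $j$ and reach a final value $r_i\le m$. From then on, the groups $K(w_i,\ldots,w_j)$ increase and are all critical for one finite tuple. They therefore stabilize at a group $L_i$.

We have $r_{i+1}\le r_i$. Let $d$ be least with $r_{d+1}=r_d$, so that $d\le m-r_d$. Corollary 1, applied to long tuples, shows that $h$ maps $L_d$ isomorphically onto $L_{d+1}\le L_d$.

Both groups satisfy the hypothesis of (J1). For any tuple $z$ in $L_d$, the group $K(z)\cap L_d$ is thus critical for $z$, so $K(z)\le L_d$. Likewise $K(h(z))\le L_{d+1}$. Consequently
$$\operatorname{rk}(h(z))=\operatorname{rk}(z),\qquad K(h(z))=h(K(z)).\tag{4}$$
In particular, $r_i=r_d$ and $h(L_i)=L_{i+1}\le L_i$ for all $i\ge d$.

Fix $i\ge d$, and write $K_j=K(w_i,\ldots,w_{i+j})$, with $K_{-1}$ trivial. The rank grows by at most one at each step. Suppose $K_j$ and $K_{j-1}$ have equal rank. By (4), both $K_j$ and $h(K_j)$ are critical for $(w_{i+1},\ldots,w_{i+j})$. By (J2), their join has the same rank. The join contains $w_i,\ldots,w_{i+j+1}$, so $K_{j+1}$ has that rank and lies in the join. It contains $K_j$ and $h(K_j)$ by their minimality. Hence
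$$K_{j+1}=\langle K_j,h(K_j)\rangle.\tag{5}$$
It follows that $\operatorname{rank}K_j=\min(j+1,r_d)$, and that (5) holds for all $j\ge r_d$. Taking $i=m$ gives $r=r_d$.

Now take $i=t\ge d$ and $L=L_t$. The assertion about ranks follows. Let $U_j$ be the span of $K_j$ in the $r$-dimensional space $H_1(L;\mathbb Q)$. For $j\ge r$, equation (5) gives $U_{j+1}=U_j+h(U_j)$. Since $K_j=L$ for large $j$, these spaces increase strictly until they fill $H_1(L;\mathbb Q)$.

The words $w_t$ and $w_{t+1}$ are nonempty, so their exponent sums show that their classes are nonzero. If $r=1$, then $U_0$ is already the whole space. If $r\ge2$, then $\dim U_r\ge2$, since a line containing both classes would be $h$-invariant. Thus $U_{2r-2}$ is the whole space in both cases. □

The next procedure is a rational version of the algorithm for pro-$p$ closures in [23,24].

**Lemma 6.** *Given a finite connected folded graph $\Gamma$ with base vertex $o$ and group $K\le F(V)$, one can compute in polynomial time a folded quotient $\Delta$ whose group $K^+$ is the largest subgroup in which $K$ is dense. If $K$ is dense in some $h$-invariant subgroup, then $K^+$ is $h$-invariant.*

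*Proof.* Start with the one-vertex folded quotient $\Delta$. Let $U$ be the span in $H_1(\Delta;\mathbb Q)$ of the cycles of $\Gamma$. Let $N$ be the kernel of $\pi_1(\Delta)\to H_1(\Delta;\mathbb Q)/U$. Replace $\Delta$ by the image of $\Gamma$ in the cover belonging to $N$.

This is a linear algebra computation. Choose a path from $o$ to each vertex of $\Gamma$. Two vertices have the same image exactly when the difference of their paths, as a $1$-chain in $\Delta$, belongs to $U$.

Each round refines the quotient, so it stabilizes after at most as many rounds as $\Gamma$ has vertices. Then $N=\pi_1(\Delta)$, and $K$ is dense in this group.

Let $K$ be dense in $L$. No proper free factor of $L$ contains $K$. Hence $L$ lies in the initial group, which is a free factor of $F(V)$. If $L\le\pi_1(\Delta)$, density gives $L\le N$. The next group is a free factor of $N$ containing $K$, so it too contains $L$. This proves maximality.

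Finally, suppose also that $h(L)\le L$. A homomorphism $\langle K^+,h(K^+)\rangle\to\mathbb Q$ that vanishes on $K$ vanishes on $K^+$, and so on $h(K)\le L\le K^+$. Its composition with $h$ then vanishes on $K$, and so on $K^+$. Thus $K$ is dense in $\langle K^+,h(K^+)\rangle$, and maximality gives $h(K^+)\le K^+$. □

### 5.2 Recovering Productions

Apply Lemma 6 to the graph of $K(u)$. The words $u_i$ label closed directed paths at $o$ that cover $\Delta$. The words $v_i$ lie in $K^+$, so they also label closed directed paths at $o$.

Let $\lambda:K^+\to\mathbb Z$ send $z$ to the total exponent sum of $h(z)$. Corollary 1 computes $\lambda$ on $K(u)$. By density, solving a rational linear system then gives $\lambda$ on $K^+$.

In [4], successors are read from the data once their lengths are known. Here the lengths are known only for closed paths, so one position for each vertex remains to be found.

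**Proposition 4.** *From $u$, $v$, $\Delta$ and $\lambda$, a CD0L-system with sequence $(w_n)_{n\ge t}$ can be computed in polynomial time. Its letters are the edges of $\Delta$, and its coding sends each edge to its label.*

*Proof.* For each vertex $p$, fix a prefix $\pi_p$ of some $u_i$ that leads from $o$ to $p$, with $\pi_o$ empty. Introduce an integer unknown $\nu_p$ between $0$ and $\max_i|v_i|$, with $\nu_o=0$. To a prefix $\pi$ of $u_i$ that leads to $p$, assign the position
$$\operatorname{pos}(\pi)=\lambda(\pi\pi_p^{-1})+\nu_p\quad\text{in }v_i.$$

For each edge $e:p\to q$ labelled $a$, impose the following constraint. Whenever $\pi a$ is a prefix of some $u_i$ and $\pi$ leads to $p$, we require
$$0\le\operatorname{pos}(\pi)\le\operatorname{pos}(\pi a)\le|v_i|.$$
We also require the subword of $v_i$ between these positions to be the same for all such occurrences of $e$. The values $\nu_p=|h(\pi_p)|$ satisfy every constraint.

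Each constraint involves only $\nu_p$ and $\nu_q$, and it is closed under coordinatewise minimum. Indeed, suppose $(\nu_p,\nu_q)$ and $(\nu'_p,\nu'_q)$ satisfy it, with $\nu_p\le\nu'_p$ and $\nu'_q\le\nu_q$. Then $(\nu_p,\nu'_q)$ selects prefixes of equal, nonnegative length of the subwords selected by the first pair.

Such constraints are solved in polynomial time [25]. Repeatedly delete any value that has no remaining partner in some constraint, and then give each unknown its least remaining value.

Let $f(e)$ be the subword selected for $e$. The map $f$ sends the path of $u_i$ to $v_i$, and it induces a homomorphism $h':K^+\to F(V)$. By the uniqueness in Corollary 1, $h'=h$ on $K(u)$.

They also agree on $K^+$. Let $F_j$ be the lower central series of $F(V)$, and suppose they agree modulo $F_j$, as they do for $j=1$. Then $z\mapsto h(z)^{-1}h'(z)$ is a homomorphism from $K^+$ to the torsion-free abelian group $F_j/F_{j+1}$. It vanishes on the dense subgroup $K(u)$, so it is zero. Since $\bigcap_jF_j=1$, we obtain $h'=h$.

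Let $\bar p$ be the vertex reached from $o$ by reading the $f$-image of the path of $\pi_p$. For an edge $e:p\to q$ labelled $a$,
$$f(\pi_p)f(e)f(\pi_q)^{-1}=h(\pi_pa\pi_q^{-1})\in K^+.$$
So $f(e)$ labels a directed path $g(e)$ from $\bar p$ to $\bar q$ in the Schreier graph of $K^+$. This path lies in $\Delta$, because $e$ occurs in some $u_i$ and $g(e)$ is then part of the path of $v_i$.

Take the productions $e\to g(e)$, with the path of $w_t$ as axiom. They rewrite a closed path at $o$ labelled $z$ into a closed path at $o$ labelled $h(z)$. The claim follows by induction. □

### 5.3 The Full Algorithm

**Algorithm 1** Solves the D0L sequence inference problem.

```
Input:  the words w_0, ..., w_{2m-1} of a D0L-system over m letters
Output: a CD0L-system that generates w_0, w_1, w_2, ...
 1: r <- rk(w_m, ..., w_{2m-1}) and t <- m - r      (Proposition 1)
 2: if r = 0 then
 3:     let G be a system with empty axiom
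 4: else
 5:     form the tuples u and v                     (Proposition 3)
 6:     compute K(u), K(v) and the isomorphism      (Corollary 1)
 7:     compute Delta and extend lambda to K+       (Lemma 6)
 8:     construct G on the edges of Delta           (Proposition 4)
 9: end if
10: return G with w_0, ..., w_{t-1} prepended to its sequence
```

**Theorem 1.** *Given the first $2m$ words of any D0L-system over an alphabet of $m$ letters, Algorithm 1 constructs a CD0L-system with the same infinite sequence. It is deterministic and runs in time polynomial in $m$ and the total length of the input words.*

*Proof.* If $r=0$, then $w_m$ and all later words are empty. Otherwise, Proposition 3 supplies the hypotheses of Corollary 1 and Lemma 6, and Proposition 4 generates the words from $w_t$ onwards.

For the last line, introduce a fresh letter for every position of $w_0,\ldots,w_{t-1}$, coded by the letter in that position. The first fresh letter of each word produces the next stored word, or the axiom of $G$ in the case of $w_{t-1}$. All other fresh letters are erased. An empty word needs no production, since all its successors are empty. If $t>0$, the stored copy of $w_0$ becomes the axiom. Every step takes polynomial time. □

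The coding is needed, by a padded form of the known hardness of inference [5].

**Proposition 5.** *Unless P = NP, no polynomial-time algorithm finds a compatible D0L-system from the first $2m$ words of every D0L sequence over $m$ letters.*

*Proof.* Deciding whether some morphism maps a given word $\alpha$ to a given word $\beta$ is NP-complete [26]. Rename letters so that their alphabets are disjoint, and let $V$ be the union. If such a morphism exists, extending it by the identity on the letters of $\beta$ generates $\alpha,\beta,\beta,\ldots$. Conversely, any D0L-system compatible with the first $2|V|$ of these words supplies such a morphism. Running the supposed algorithm for its allotted time and checking its output would decide the problem. □

## 6 Conclusions and Future Directions

Every D0L sequence over $m$ letters can be inferred in polynomial time from its first $2m$ words, provided that the inferred model may use a coding. The NP-hardness of inductive inference thus comes from requiring productions over the observed alphabet. It does not prevent exact prediction of the development.

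We have not tried to reduce the degree of the polynomial, and a practical implementation would need simpler versions of Sections 3 and 4. The method also relies on observing the letters of the source system. Can a sequence be inferred efficiently when it is itself seen only through a coding? Finally, which classes of context-sensitive L-systems can be predicted in polynomial time from a bounded number of observations?
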